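\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Expect}{\mathsf{E}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clU}{\mathcal{U}}
\newcommand{\tilu}{\tilde u}
\newcommand{\haG}{\widehat G}
\newcommand{\barmu}{\bar\mu}
\newcommand{\bargamma}{\bar\gamma}
\newcommand{\epsy}{\varepsilon}
\newcommand{\tr}{\intercal}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\headit}[1]{\smallbreak\noindent\textit{#1}\ \ }
\newcommand{\headrm}[1]{\smallbreak\noindent\textup{#1}\ \ }

\title{A Short Proof of the Tracking Bounds\\ for Feedback Optimization with Non-Compliant Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

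\maketitle

\begin{abstract}
Online feedback optimization (OFO) uses measurements to steer a networked system toward a moving optimizer. Lauand and Bernstein obtained finite-time and asymptotic bounds on its mean-square error when the agents apply random distortions of their setpoints. We give a short, self-contained proof of both bounds. The measurement error is paired with the next iterate, which is feasible, so it enters the analysis once and is never squared. The asymptotic bound then follows from one quadratic inequality, without use of the finite-time bound. The argument needs two moments of the measurement noise instead of four, and it sharpens the asymptotic bound.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{s:intro}

The purpose of this paper is to simplify the analysis in \cite{LB} of a stochastic gradient descent (SGD) algorithm for networks whose agents do not follow their instructions exactly.

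At time $n$ a controller issues a setpoint $u_n\in\R^d$. The input $x_n\in\R^d$ applied by the agents and the resulting output $y_n\in\R^m$ are
\begin{equation}
x_n=A_{n+1}u_n+b_{n+1},\qquad y_n=Cx_n+Dr_n .
\label{e:model}
\end{equation}
Here $A_{n+1}=A(\Phi_{n+1})$ and $b_{n+1}=b(\Phi_{n+1})$ for an i.i.d.\ sequence $\{\Phi_n\}$, the matrices $C,D$ are fixed, and $\{r_n\}$ is a disturbance. Let $f^{(n)}(u,\Phi_{n+1})$ be the value of the cost $g_x^{(n)}(x_n)+g_y^{(n)}(y_n)$ when $u_n=u$. The controller seeks to track
\begin{equation}
u_n^*\in\operatorname*{arg\,min}_{u\in\clU^{(n)}}\Expect[f^{(n)}(u,\Phi_{n+1})].
\label{e:opt}
\end{equation}
It has estimates $\hat x_n,\hat y_n,A^\circ_{n+1}$ of $x_n,y_n,A_{n+1}$, and for a step-size $\alpha>0$ it computes
\begin{equation}
u_{n+1}=\Proj_{\clU^{(n)}}\{u_n-\alpha\haG_n\},\qquad
\haG_n=(A^\circ_{n+1})^\tr\big[\nabla g_x^{(n)}(\hat x_n)+C^\tr\nabla g_y^{(n)}(\hat y_n)\big].
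\label{e:alg}
\end{equation}

The main result of \cite{LB} is a finite-time bound on the mean-square error (MSE) of \eqref{e:alg}, together with its consequence
\begin{equation}
\limsup_{N\to\infty}\Expect[\|u_N-u_N^*\|^2]\le
\alpha\epsilon_a+\epsilon_b+\frac1\alpha\Big[\epsilon_c+\frac{4}{\barmu_f}\frac{\epsilon_c}{\alpha}\Big]
+\frac{4}{\barmu_f\,\alpha^{3/2}}\sqrt{\epsilon_c[\alpha\epsilon_a+\epsilon_b]}.
\label{e:old}
\end{equation}
The constant $\barmu_f$ is a strong convexity parameter, and $\epsilon_a,\epsilon_b,\epsilon_c$ account for non-compliance, measurement error and motion of the optimizer, respectively.

The proof in \cite{LB} first removes the projection by non-expansiveness. It splits the remaining vector into four parts, expands the square, and estimates the cross terms one at a time. The motion of the optimizer contributes a further cross term, which is bounded recursively. Finally, \eqref{e:old} is extracted from the finite-time bound by summing nested geometric series.

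\head{Contributions:}
We prove both theorems of \cite{LB}, with the same contraction factor and the same range of step-sizes. Three changes shorten the argument.

\headrm{(i)} \emph{The projection is kept.} Its variational inequality pairs the measurement error with $u_{n+1}-u_n^*$, whose norm is at most the diameter of $\clU^{(n)}$ on every sample path. This one term replaces the second moment of the error and all of its cross terms. What remains is the usual estimate for one step of SGD with exact measurements.

\headrm{(ii)} \emph{The limit is taken in a single step.} The one-step estimate shows that the limit superior of the root MSE satisfies a quadratic inequality. No recursion is unrolled and no series is summed in the proof of \eqref{e:old}.

\headrm{(iii)} \emph{Input and output are treated as one vector.} The gradient is then a single product, and each of its required properties takes a line or two to verify.

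\smallbreak
The shorter argument also proves more. Because of (i), the fourth moments of the measurement noise assumed in \cite{LB} can be replaced by second moments. Because of (ii), we obtain
\begin{equation}
\limsup_{N\to\infty}\Expect[\|u_N-u_N^*\|^2]\le
\Big(\sqrt{\alpha\epsilon_a+\epsilon_b}+\frac{2\bargamma}{\alpha\barmu_f}\Big)^2,
\label{e:new}
\end{equation}
where $\bargamma$ bounds $\|u_{n+1}^*-u_n^*\|$. This implies \eqref{e:old}. When $\epsilon_b=0<\epsilon_a$ and $\bargamma\to0$, the best choice of $\alpha$ makes \eqref{e:new} of order $\bargamma^{2/3}$, compared with $\bargamma^{1/2}$ for \eqref{e:old}.

\head{Relevant Literature:}
\headit{Online feedback optimization.}
The model, the algorithm and the statements reproved here are due to Lauand and Bernstein \cite{LB}, who extend the deterministic theory of \cite{BDS}. We retain their three gradient conditions and their use of the intermediate error $u_{n+1}-u_n^*$. The unrolling that gives the finite-time bound its particular form is also theirs. Lauand and Dall'Anese \cite{LD} have since obtained a bound of the form \eqref{e:old} for a primal-dual algorithm with decision-dependent distributions. They too assume fourth moments of the measurement noise and bound the gradient error in $L_2$.

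\headit{Stochastic approximation and tracking.}
Measuring the gradient noise at the optimizer follows Moulines and Bach \cite{MB}. Wilson, Veeravalli and Nedi\'c \cite[Section 3.1]{WVN} handle a moving optimizer by the triangle inequality in $L_2$, as we do. Syed, Dall'Anese and Hu \cite{SDH} derive scalar recursions for tracking errors and read off their steady states. For unbiased gradients, the order $\alpha+\bargamma^2/\alpha^2$ found in \eqref{e:new} is known; see Cutler, Drusvyatskiy and Harchaoui \cite[Theorem 3]{CDH}.

\headit{Inexact gradient methods.}
The ingredients of (i) are classical. Adding two variational inequalities is the textbook proof that a projection is firmly non-expansive. Schmidt, Le Roux and Bach \cite{SLB} pair a gradient error with the new iterate, and d'Aspremont \cite{dA} measures such errors against differences of points in a compact feasible set. Our contribution is to combine these devices so that most of the analysis in \cite{LB} becomes unnecessary. The proofs below use no result from the cited papers.

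\head{Organization:}
Section~\ref{s:main} gives the assumptions and results. Section~\ref{s:examples} uses a toy problem to explain the assumptions, and is not needed for the proofs. Section~\ref{s:conc} concludes, and all proofs are in the Appendix.

\section{Main Results}
\label{s:main}

\subsection{Preliminaries}

\head{Notation:}
The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, and $\|X\|_p=\Expect[\|X\|^p]^{1/p}$ for a random vector or matrix $X$. We write $\bar A=\Expect[A_1]$ and
\[
\tilu_n=u_n-u_n^*,\qquad \psi_n=\|u_{n+1}^*-u_n^*\|,\qquad
G_n=\nabla_uf^{(n)}(u_n,\Phi_{n+1}),\qquad G_n^*=\nabla_uf^{(n)}(u_n^*,\Phi_{n+1}).
\]

\head{Assumptions:}
The costs, the constraint sets and $\{r_n\}$ are deterministic, and the following hold for all $n\ge0$.

\head{(A1)} Both $g_x^{(n)}$ and $g_y^{(n)}$ are $\mu$-strongly convex with $L_g$-Lipschitz gradients, and $\|\nabla g_x^{(n)}(0)\|+\|\nabla g_y^{(n)}(0)\|\le b_g$.

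\head{(A2)} The set $\clU^{(n)}$ is nonempty, convex and compact. It lies in the ball $\{u:\|u\|\le b_\clU\}$, as does the possibly random initial point $u_0$.

\head{(A3)} The sequence $\{\Phi_n\}$ is i.i.d., with $\Phi_{n+1}$ independent of $(u_0,\dots,u_n)$. Each of $\|A_{n+1}\|_4$, $\|b_{n+1}\|_4$ and $\|r_n\|$ is at most $\sigma_\Delta$.

\head{(A4)} $\Expect[\|X\|^2\mid u_0]\le\epsy_m^2$ when $X$ is any of $\hat x_n-x_n$, $\hat y_n-y_n$ and $A^\circ_{n+1}-A_{n+1}$.

\head{(A5)} Both $\bar A$ and $C\bar A$ have full column rank.

\smallbreak
Assumption (A4) is weaker than its counterpart in \cite{LB}, which bounds fourth moments conditionally on the entire past. The other assumptions are those of \cite{LB}, with the conventions used in its proofs written out. The bound $b_g$ is the constant $b^\bullet$ in the proof of \cite[Lemma 2.1(iii)]{LB}. Deterministic problem data and the independence in (A3) are used in \cite[Lemma A.3]{LB}, and the bound at time zero in (A2) is used in \cite[Lemma A.4]{LB}. Section~\ref{s:examples} shows why the two bounds are needed. The one at time zero matters only for the finite-time result, since the proof of Theorem~\ref{t:limit} involves only large $n$.

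\subsection{Tracking Bounds for Feedback-Based SGD}

The first lemma collects what we need to know about the true and measured gradients.

\begin{lemma}
\label{t:facts}
Under (A1)--(A5) there are constants $0<\barmu_f\le L_f$ and $\sigma_f,\kappa\ge0$, not depending on $\alpha$, such that the following hold for each $n$, both as written and conditionally on $u_0$:
\headrm{(i)} $\|G_n-G_n^*\|_2\le L_f\|\tilu_n\|_2$;
\headrm{(ii)} $\Expect[\tilu_n^\tr(G_n-G_n^*)]\ge\barmu_f\|\tilu_n\|_2^2$;
\headrm{(iii)} $\|G_n^*-\Expect[G_n^*]\|_2\le\sigma_f$;
\headrm{(iv)} $\|\haG_n-G_n\|_1\le\kappa\epsy_m$.
\end{lemma}

Fix \emph{any} constants with these properties. In particular, the constants $L_f,\barmu_f,\sigma_f$ of \cite{LB} are allowed, because (i)--(iii) are averages of the conditional inequalities used there. Define
\[
\Upsilon_\alpha=1-2\alpha\barmu_f+\alpha^2L_f^2,\qquad
q_\alpha=c\,[\alpha^2(2\sigma_f^2+\sigma_f+2\epsy_m^2+\epsy_m)+\alpha\epsy_m],
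\]
where $c=\max\{1,4b_\clU L_f,4b_\clU\kappa\}$. Note that $\Upsilon_\alpha\ge(1-\alpha\barmu_f)^2\ge0$. The number $c$ is an explicit value for the constant of \cite[Lemma A.5]{LB}. That constant likewise absorbs the counterpart of $\kappa$, through \cite[Lemmas A.2 and A.4]{LB}.

The next two results contain Theorems 2.2 and 2.3 of \cite{LB}.

\begin{theorem}
\label{t:finite}
Under (A1)--(A5), the iterates of \eqref{e:alg} satisfy, for all $\alpha>0$ and $N\ge1$,
\begin{equation}
\|\tilu_N\|_2^2\le\Upsilon_\alpha^N\|\tilu_0\|_2^2
+\sum_{k=0}^{N-1}\Upsilon_\alpha^k\,[\psi_{N-k-1}^2+q_\alpha+2\beta_{N-k-1}],
\label{e:finite}
\end{equation}
in which
\begin{equation}
\beta_n=\psi_n\Big(\sqrt{q_\alpha}\sum_{i=0}^{n}\Upsilon_\alpha^{i/2}
+\sum_{i=1}^{n}\Upsilon_\alpha^{i/2}\psi_{n-i}
+\Upsilon_\alpha^{(n+1)/2}\,\Expect[\|\tilu_0\|]\Big).
\label{e:beta}
\end{equation}
\end{theorem}

\begin{theorem}
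\label{t:limit}
Let (A1)--(A5) hold, let $\psi_n\le\bargamma$ for all $n$, and let $\alpha<\barmu_f/L_f^2$. Then \eqref{e:new} and \eqref{e:old} hold with
\[
\epsilon_a=\frac{c}{\barmu_f}[2\sigma_f^2+\sigma_f],\qquad
\epsilon_b=\frac{c}{\barmu_f}\big(\epsy_m+\alpha[2\epsy_m^2+\epsy_m]\big),\qquad
\epsilon_c=\frac{\bargamma^2}{\barmu_f}.
\]
\end{theorem}

\head{Dispensing with (A5):}
As in \cite[Corollary 2.4]{LB}, regularization can take the place of the rank condition. For $\eta>0$, add $\frac12\eta\|u\|^2$ to the objective in \eqref{e:opt} and add $\eta u_n$ to $\haG_n$ in \eqref{e:alg}. Let $u_n^*$ and $\psi_n$ now refer to the regularized optimizers, and let $L_f,\sigma_f,\kappa$ be the constants constructed in the proof of Lemma~\ref{t:facts}.

\begin{corollary}
\label{t:reg}
Under (A1)--(A4), Theorems~\ref{t:finite} and~\ref{t:limit} hold for the regularized algorithm, with $(\barmu_f,L_f)$ replaced throughout by $(\eta,L_f+\eta)$.
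\end{corollary}

\section{Examples}
\label{s:examples}

\head{Setup:}
Take $d=m=2$, $A_n=C=I$, $b_n=0$, $D=0$ and $\clU^{(n)}=[-1,1]^2$. The costs are $g_x(x)=\frac12\|x\|^2+\theta x^1$ and $g_y(y)=\frac12\|y\|^2$, where $x^1$ is the first coordinate of $x$. Then $\psi_n=0$, and we may take $\barmu_f=L_f=2$ and $\sigma_f=0$.

\head{Heavy-tailed measurements:}
Let $\theta=0$, and let $\{\xi_n\}$ be i.i.d.\ scalars, independent of $u_0$, with finite second moment and infinite fourth moment. Put $\hat y_n=y_n$, $\hat x_n=x_n+(\xi_n,0)$ and $A^\circ_{n+1}=(1+\xi_n)I$. The first coordinate of $\haG_n-G_n$ is $(2u_n^1+1)\xi_n+\xi_n^2$, which is not square integrable. The expansion used in \cite{LB} therefore contains an infinite term, while Theorems~\ref{t:finite} and~\ref{t:limit} apply.

\head{The bounds in (A1) and (A2):}
Let $\hat x_n=x_n$, $\hat y_n=y_n$, $\alpha=\frac12$ and $0<\epsy_m\le\frac14$. Then $\Upsilon_\alpha=0$, and \eqref{e:finite} asserts that $\|\tilu_1\|_2^2\le q_\alpha\le2c\epsy_m$.

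If $\theta=0$, $A_1^\circ=(1+\epsy_m)I$ and $u_0=(1/\epsy_m,0)$, then $\|\tilu_1\|=1$. If instead $\theta=1/\epsy_m$, $A_1^\circ=\left(\begin{smallmatrix}1&\epsy_m\\0&1\end{smallmatrix}\right)$ and $u_0=u_0^*=(-1,0)$, then $\|\tilu_1\|=\frac12-\epsy_m$. Letting $\epsy_m\to0$ shows that no fixed $c$ works without bounds on both $u_0$ and the cost gradients at the origin.

\section{Conclusions}
\label{s:conc}

Both tracking bounds of \cite{LB} follow from one sample-path inequality in which the measurement error appears linearly. Two questions are left open.

\head{$\bullet$} The sample-path inequality \eqref{e:path} uses only that the target solves a variational inequality on the projection set. Does it also simplify the primal-dual analysis of \cite{LD}, where the target may lie outside that set?

\head{$\bullet$} The inequality \eqref{e:path} does not rely on independence. What is the simplest way to bound its expectation when the compliance process has memory?

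\appendix

\section{Technical Proofs}

We first verify the gradient bounds.

\begin{proof}[Proof of Lemma~\ref{t:facts}]
Fix $n$ and put $g(x,y)=g_x^{(n)}(x)+g_y^{(n)}(y)$. This function is $\mu$-strongly convex with $L_g$-Lipschitz gradient. Let $H=\left[\begin{smallmatrix}I\\C\end{smallmatrix}\right]$, $B=HA_{n+1}$ and $B^\circ=HA^\circ_{n+1}$. With $z=(x_n,y_n)$, $z^*=z-B\tilu_n$ and $\hat z=(\hat x_n,\hat y_n)$, we have
\[
G_n=B^\tr\nabla g(z),\qquad G_n^*=B^\tr\nabla g(z^*),\qquad \haG_n=(B^\circ)^\tr\nabla g(\hat z).
\]
Consequently,
\[
\|G_n-G_n^*\|\le L_g\|B\|^2\|\tilu_n\|,\qquad
\tilu_n^\tr(G_n-G_n^*)\ge\mu\|B\tilu_n\|^2 .
\]
The matrix $B$ is independent of $\tilu_n$, has mean $H\bar A$, and satisfies $\|B\|_4\le s:=\|H\|\sigma_\Delta$. This gives (i) with $L_f=L_gs^2$ and, by Jensen's inequality, (ii) with $\barmu_f=\mu\lambda_{\min}(\bar A^\tr H^\tr H\bar A)\le L_f$. By (A5), $\barmu_f>0$.

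By \eqref{e:model} and $\|u_n\|,\|u_n^*\|\le b_\clU$, both $\nabla g(z)$ and $\nabla g(z^*)$ have $L_4$ norm at most
\[
K:=b_g+L_g[s(b_\clU+1)+\|D\|\sigma_\Delta].
\]
Hence $\|G_n^*-\Expect[G_n^*]\|_2\le\|G_n^*\|_2\le sK$, which is (iii). For (iv), apply the Cauchy--Schwarz inequality to the two terms of
\[
\haG_n-G_n=(B^\circ-B)^\tr\nabla g(z)+(B^\circ)^\tr[\nabla g(\hat z)-\nabla g(z)].
\]
Since $\|B^\circ-B\|_2\le\|H\|\epsy_m$ and $\|\hat z-z\|_2\le\sqrt2\,\epsy_m$, we may take $\kappa=\|H\|[K+\sqrt2L_g(\sigma_\Delta+\epsy_m)]$.

Conditioning on $u_0$ preserves (A1)--(A5) and leaves these constants unchanged.
\end{proof}

Both theorems will follow from a recursion for the two numbers
\[
e_n=\|\tilu_n\|_2,\qquad w_n=\|u_{n+1}-u_n^*\|_2,
\]
each of which is at most $2b_\clU$.

\begin{lemma}
\label{t:step}
Under (A1)--(A5), for each $n$,
\begin{equation}
w_n^2\le\Upsilon_\alpha e_n^2+q_\alpha,\qquad e_{n+1}\le w_n+\psi_n .
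\label{e:step}
\end{equation}
\end{lemma}

\begin{proof}
The second bound is the triangle inequality. For the first, note that $\nabla_uf^{(n)}(\,\cdot\,,\Phi_{n+1})$ has the integrable Lipschitz constant $L_g\|HA_{n+1}\|^2$. By dominated convergence, the objective in \eqref{e:opt} has gradient $\Expect[G_n^*]$ at $u_n^*$.

Put $p=u_{n+1}-u_n^*$. Both points lie in $\clU^{(n)}$, so $\|p\|\le2b_\clU$, and the first-order optimality conditions for the projection \eqref{e:alg} and for \eqref{e:opt} give
\[
(\tilu_n-\alpha\haG_n-p)^\tr p\ge0,\qquad \alpha\,\Expect[G_n^*]^\tr p\ge0 .
\]
Add these and write $Z=G_n-\Expect[G_n^*]$ to obtain
\[
\|p\|^2\le(\tilu_n-\alpha Z)^\tr p+\alpha(G_n-\haG_n)^\tr p .
\]
The first term on the right is at most $\frac12\|\tilu_n-\alpha Z\|^2+\frac12\|p\|^2$. Therefore, on every sample path,
\begin{equation}
\|p\|^2\le\|\tilu_n-\alpha Z\|^2+4\alpha b_\clU\|\haG_n-G_n\| .
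\label{e:path}
\end{equation}

We now take expectations and use Lemma~\ref{t:facts}. Parts (i) and (iii) give $\|Z\|_2\le L_fe_n+\sigma_f$. Since $G_n^*$ is independent of $\tilu_n$, part (ii) gives $\Expect[\tilu_n^\tr Z]\ge\barmu_fe_n^2$. With part (iv) and $e_n\le2b_\clU$,
\begin{align*}
w_n^2&\le(1-2\alpha\barmu_f)e_n^2+\alpha^2(L_fe_n+\sigma_f)^2+4\alpha b_\clU\kappa\epsy_m\\
&\le\Upsilon_\alpha e_n^2+\alpha^2(\sigma_f^2+4b_\clU L_f\sigma_f)+4\alpha b_\clU\kappa\epsy_m
\;\le\;\Upsilon_\alpha e_n^2+q_\alpha .\qedhere
\end{align*}
\end{proof}

The next two proofs are independent of each other.

\begin{proof}[Proof of Theorem~\ref{t:finite}]
The right side of \eqref{e:finite} is affine in $\Expect[\|\tilu_0\|^2]$ and $\Expect[\|\tilu_0\|]$. By conditioning on $u_0$ and then averaging, we may assume that $u_0$ is deterministic, so that $e_0=\Expect[\|\tilu_0\|]$.

From \eqref{e:step} we have $w_0\le\Upsilon_\alpha^{1/2}e_0+\sqrt{q_\alpha}$ and $w_n\le\Upsilon_\alpha^{1/2}(w_{n-1}+\psi_{n-1})+\sqrt{q_\alpha}$ for $n\ge1$. The expression in parentheses in \eqref{e:beta} satisfies the same relations with equality, so $\psi_nw_n\le\beta_n$. Using \eqref{e:step} again,
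\[
e_{n+1}^2\le(w_n+\psi_n)^2\le\Upsilon_\alpha e_n^2+\psi_n^2+q_\alpha+2\beta_n ,
\]
and iteration gives \eqref{e:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
Put $\tau=\alpha\barmu_f$. The step-size condition gives $0\le\Upsilon_\alpha\le1-\tau$, and in particular $\tau\le1$. The numbers $e=\limsup e_n$ and $w=\limsup w_n$ are finite, and \eqref{e:step} yields $w^2\le(1-\tau)e^2+q_\alpha$ and $e\le w+\bargamma$. Hence
\[
\tau e^2-q_\alpha\le e^2-w^2\le2e(e-w)\le2\bargamma e .
\]
With $S=q_\alpha/\tau=\alpha\epsilon_a+\epsilon_b$ and $T=\bargamma/\tau$, this reads $e^2\le S+2Te$. Thus
\[
e\le T+\sqrt{T^2+S}\le\sqrt S+2T,
\]
which is \eqref{e:new}. The right side of \eqref{e:old} equals $S+(4+\tau)T^2+4T\sqrt{S/\tau}$, and this is at least $(\sqrt S+2T)^2$ because $\tau\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{t:reg}]
The proof of Lemma~\ref{t:facts} applies to any deterministic points $u_n^*\in\clU^{(n)}$, and without (A5) it gives (ii) with constant $0$. Regularization adds $\eta\tilu_n$ to $G_n-G_n^*$, and changes neither $G_n^*-\Expect[G_n^*]$ nor $\haG_n-G_n$. So (i)--(iv) hold with $(\eta,L_f+\eta)$ in place of $(\barmu_f,L_f)$, and the three preceding proofs apply to the regularized objective.
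\end{proof}

\end{document}
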